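# Lower Bounds for Markov Chain Monte Carlo in Generalized Linear Models: Prior Curvature and Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chak and Zanella proved that, for linear, logistic and Poisson regression with Gaussian design, the Gibbs sampler started near the posterior mode mixes in $\tilde O(d)$ iterations once the sample size $n$ is roughly the dimension $d$. Their theorems assume a log-prior with Hessian $O(d)$ and a bounded signal. We show how far each assumption can be relaxed.

First, take an isotropic multivariate Student-$t$ prior whose log-density has maximal Hessian norm $\Lambda\le e^{o(d)}$, and let $d\ln d\ll n\le c\Lambda$. In each of the three models we construct a design covariance, with a large but constant condition number, and a true parameter such that the posterior density has a single critical point. Yet the Gibbs sampler, in any basis and started from the usual Gaussian at that point, needs more than $e^d$ iterations. For linear and logistic regression, unadjusted Hamiltonian Monte Carlo with integration time at most $\Lambda^{-1/2}$ is also exponentially slow. For a prior on the unit signal scale, this covers sample sizes up to a constant multiple of $d^2$.

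Second, for Poisson regression with flat prior, isotropic design, $n=d^{1+b}$ and $|\theta^*|^2=2a\ln d$, we determine the mixing time of the Gibbs sampler from a Gaussian start at the mode up to a factor $d^{o(1)}$, for all fixed $a,b>0$. It is at most $d^{1+o(1)}$ exactly when $n\ge d\,e^{|\theta^*|^2/2}$. It can be an arbitrarily large power of $d$ while the Laplace approximation is accurate.

## 1 Introduction

A Bayesian analysis of a regression model with $n$ observations and $d$ coefficients requires a numerical approximation of the posterior. The Laplace approximation (LA) needs one optimization and one Hessian, but in generalized linear models (GLMs) with bounded signal its accuracy guarantees require $n\gg d^2$ [9]. Markov chain Monte Carlo (MCMC) has no such restriction on accuracy, and the question is what it costs.

Chak and Zanella [7] answered this for linear, logistic and Poisson regression with covariates $X_i\sim N(0,\Sigma)$. Normalize $\lambda_{\max}(\Sigma)=1$ and keep the condition number of $\Sigma$ fixed. If $n\gtrsim d$, the Gibbs sampler mixes in $\tilde O(d)$ iterations from a *feasible start*, that is, a Gaussian centred at the mode whose precision is a smoothness constant of the log-posterior. Its total cost then matches that of first-order optimization. For linear and logistic regression they also give polynomial bounds for unadjusted Hamiltonian Monte Carlo (HMC).

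These theorems make two quantitative assumptions on the prior density $\pi$ and the true parameter $\theta^*$:
$$\Lambda:=\sup_\theta|D^2\ln\pi(\theta)|=O(d),\qquad |\theta^*|=O(1). \tag{1.1}$$
Without them, the sufficient sample size in [7, Sections 6–7] grows linearly in $\Lambda$. For Poisson regression it also grows exponentially in $|\theta^*|^2$, at an unspecified rate.

Both dependences could plausibly be artifacts of the proofs. A multivariate Student-$t$ prior under which $|\theta|$ is of order one has $\Lambda\asymp d^2$, so the condition $n\gtrsim d^2$ returns, as noted after Assumption 2 of [7]. But curvature of this size occurs only very near the origin, where the prior has exponentially small mass. Likewise, a strong signal in Poisson regression produces large counts, which make the posterior more nearly Gaussian. We prove that both dependences are real.

### 1.1 Summary of contributions

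Theorem 2.2 concerns isotropic Student-$t$ priors in the range
$$d\ln d\ll n\le c\Lambda. \tag{1.2}$$
For each of the three models it gives an instance that satisfies the assumptions of [7] on the design and the signal. The posterior density has exactly one critical point. Nevertheless, from a feasible start the Gibbs sampler spends $e^d$ iterations in a set of posterior mass at most $e^{-d}$.

The same holds after any linear preconditioning, for any scan order and for blocks of up to $d/4$ coordinates. It also holds for hit-and-run and random walk Metropolis. In linear and logistic regression the HMC algorithm of [7] is trapped too, while gradient descent from the origin converges at a dimension-free rate. For these two models, the worst-case cost of the Gibbs sampler therefore passes from exponential to $\tilde O(d)$ iterations within a logarithmic factor of $n=\Lambda$.

Theorem 2.3 concerns Poisson regression with flat prior, $\Sigma=I_d$, $n=d^{1+b}$ and $|\theta^*|^2=2a\ln d$. From a feasible start, $d^{1+\psi+o(1)}$ Gibbs iterations suffice, where
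$$\psi=\psi(a,b)=(\sqrt a-\sqrt b)_+^2-(\sqrt a-\sqrt{1+b})_+^2. \tag{1.3}$$
This many are also necessary whenever $\psi>0$. Thus the exponential dependence on $|\theta^*|^2$ cannot be removed, and its correct rate is $1/2$.

### 1.2 Further connections to literature

The closest precedent for Theorem 2.2 is the work of Bandeira, Maillard, Nickl and Wang [2], which builds on the free-energy wells of [3]. They construct nonlinear regression functions, with $n\asymp d$, for which chains with small steps are exponentially slow on a unimodal posterior from a worst-case start. We use the same bottleneck principle. Here the likelihoods are standard and log-concave, $n$ may be of order $d^2$, the chain starts at the global mode, and the Gibbs-type samplers have no restriction on step length. Chak [6] proves exponential query lower bounds for specially constructed unimodal targets.

The mechanism behind our example is that the marginal posterior of a variance parameter can have several modes, which is known for random-effects models [12]. Qin [14] gives polynomial warm-start bounds for the Gibbs sampler on Student-$t$ distributions and other scale mixtures. Our example shows that multiplying such a distribution by a log-concave likelihood can make mixing exponentially slow.

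For Poisson regression with Gaussian design, Lerasle and Roche [11] study how signal strength affects the maximum likelihood estimator. We know of no earlier lower bound on mixing times in this model. The upper bound in Theorem 2.3 rests on the entropy contraction of [1] and on comparison with a surrogate target, as in [7]. The lower bound uses the forward–backward martingale decomposition of Lyons and Zheng [13]. The exponent (1.3) comes from the same calculation as the free energy of the random energy model [8].

### 1.3 Organization of the paper

Section 2 states the results. Section 3 constructs the Student-$t$ example and locates its mode. Sections 4 and 5 prove the exponential bounds for Gibbs-type samplers and for HMC. Section 6 treats Poisson regression with strong signal. The algorithms are recalled in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean and operator norms and for cardinality, $B_r$ for the closed ball of radius $r$ about $0$, and $P_E$ for the orthogonal projection onto $E$. For an index set $J$, $w_J$ is the vector $w$ with its other entries set to zero. All limits are as $d\to\infty$. "With high probability" means with probability tending to one over the data, and estimates involving the data are understood in this sense. The symbols $\tilde O$ and $\gtrsim$ hide sub-polynomial factors.

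## 2 Overview for GLMs

The data are $n$ i.i.d. pairs $(Y_i,X_i)$ with $X_i\sim N(0,\Sigma)$. Given $X_i$, the response has density proportional to
$$\exp\big(\phi^{-1}(y\,X_i\cdot\theta^*-A(X_i\cdot\theta^*))\big)$$
with respect to the usual base measure. The three models are:

- linear regression, with $A(z)=z^2/2$ and a fixed $\phi>0$;
- logistic regression, with $A(z)=\ln(1+e^z)$ and $\phi=1$;
- Poisson regression, with $A(z)=e^z$ and $\phi=1$.

We write $X$ for the design matrix and $\Pi$ for the posterior.

### 2.1 Prior curvature

For fixed $\nu>0$ and a scale $q>0$, consider
$$\pi(\theta)\propto(1+q|\theta|^2/\nu)^{-(\nu+d)/2},\qquad\text{for which}\quad\Lambda=q(\nu+d)/\nu. \tag{2.1}$$
The choice $q=d$ makes $|\theta|$ of order one under the prior and gives $\Lambda\asymp d^2$.

**Definition 2.1.** A *subspace sampler* draws $\theta_k$ from $P_k(\theta_{k-1},\cdot)$, where the kernel $P_k$ leaves $\Pi$ invariant and its increments lie in a linear subspace $E_k$ of dimension at most $d/4$. The sequence $(P_k,E_k)_k$ may be random and may depend on the data. Given the data, it is independent of $\theta_0$ and of the randomness used in the transitions.

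Examples are Gibbs and Metropolis-within-Gibbs samplers in any basis, with any scan order and blocks of size at most $d/4$, and hit-and-run. Random walk Metropolis with any symmetric increment $Z$ is another, as one sees by conditioning on the pair $\{Z,-Z\}$.

**Theorem 2.2.** *Fix one of the three models, $\nu>0$ and $K\ge1$. There exist $\kappa\geq1$, depending only on $K$, and $c>0$, depending only on the model, with the following property. Let the prior be (2.1), and let $n$ and $q$ depend on $d$ so that*
$$\ln q=o(d),\qquad n/(d\ln d)\to\infty,\qquad n\le c\Lambda .$$
*Then there exist a diagonal $\Sigma$ with largest eigenvalue $1$ and condition number $\kappa$, a parameter $\theta^*$ with $|\theta^*|\to0$, and a radius $r\asymp\sqrt{d/n}$, such that the following hold with high probability.*

*(i) The posterior density has exactly one critical point $\theta_{\rm map}$, and $|\theta_{\rm map}-\theta^*|\to0$. For linear and logistic regression, gradient descent on the negative log-posterior from $0$ with step size $1/(2\Lambda)$ contracts the distance to $\theta_{\rm map}$ by a factor $4/5$ at each step.*

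*(ii) $\Pi(B_{2r})\le e^{-d}$.*

*(iii) Let $\theta_0\sim N(\theta_{\rm map},\bar L^{-1}I_d)$ with $\Lambda\le\bar L\le K\Lambda$. Every subspace sampler stays in $B_r$ for its first $e^d$ iterations, with conditional probability $1-o(1)$ given the data.*

*(iv) For linear and logistic regression, unadjusted HMC with any step size and integration time $T\le\Lambda^{-1/2}$, started at $\theta_{\rm map}$ or as in (iii), stays in $B_r$ for its first $e^{cd}$ iterations, with conditional probability $1-o(1)$.*

*In particular, throughout these iterations the law of the chain is at total variation distance $1-o(1)$ from $\Pi$.*

**Remark 2.1.**

(i) In this regime, for small $c$, the start in [7, Theorem 2.3] has $9\Lambda\le\bar L\le10\Lambda$. The integration time in [7, Theorem 2.4] is below $\Lambda^{-1/2}$. Both algorithms are therefore covered with the tuning prescribed there.

(ii) For linear and logistic regression with fixed $\kappa$, Lemma 6.9 and Corollary 5.3 of [7] give $\tilde O(d)$ Gibbs iterations once $n$ exceeds $d+\Lambda$ by a logarithmic factor. So the upper end of (1.2) is optimal up to that factor.

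(iii) The constant $\kappa$ is large, and we have not optimized it. The example uses the mismatch between $\Sigma$ and the isotropic prior, and it does not cover priors whose scale matrix is proportional to $X^\top X$. The theorem concerns the stated samplers and is not a hardness result for all algorithms.

### 2.2 Signal strength

**Theorem 2.3.** *Consider Poisson regression with flat prior and $\Sigma=I_d$. Fix $a,b,\epsilon,B>0$, let $n=\lceil d^{1+b}\rceil$ and $|\theta^*|^2=2a\ln d$, and let $\psi$ be given by (1.3). With high probability the posterior is proper and has a unique mode $\theta_{\rm map}$. Let $H$ be the Hessian of the negative log-posterior there. Let $\nu_N$ be the law, given the data, of the random-scan Gibbs sampler after $N$ iterations from*
$$\theta_0\sim N(\theta_{\rm map},sI_d),\qquad d^{-B}\le s\le1/|H|. \tag{2.2}$$
*The following limits hold in probability.*

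*(i) If $a>b$ and $N\le d^{1+\psi-\epsilon}$, then $\mathrm{TV}(\nu_N,\Pi)\to1$.*

*(ii) If $N\ge d^{1+\psi+\epsilon}$, then $\mathrm{TV}(\nu_N,\Pi)\to0$.*

*(iii) If $a>b$ and $ab>1/4$, then $\mathrm{TV}(N(\theta_{\rm map},H^{-1}),\Pi)\to0$.*

**Remark 2.2.** The exponent has three regimes.

| Regime | $1+\psi$ |
|---|---|
| $a\le b$ | $1$ |
| $b<a\le1+b$ | $1+(\sqrt a-\sqrt b)^2$ |
| $a>1+b$ | $2\sqrt a\,(\sqrt{1+b}-\sqrt b)$ |

Since $e^{|\theta^*|^2/2}=d^a$, the first regime is $n\ge de^{|\theta^*|^2/2}$. For $b=1/2$ and $a=8$, LA is accurate with only $n=d^{3/2}$ observations, while the Gibbs sampler needs about $d^{2.93}$ iterations. The comparison between the two methods can thus be reversed at strong signal. The theorem is accurate up to $d^{o(1)}$, so it does not address the sub-polynomial factors that [7] incurs at bounded signal.

## 3 Properties of GLMs with weak signal

Sections 3–5 are in the setting of Theorem 2.2. Let $M$ be a large integer depending only on $K$. Constants denoted by $C$ do not depend on $M$, while the terms $o(\cdot)$ and $O(\cdot)$ may.

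### 3.1 The construction

Put $c_A=A''(0)/\phi$ and use the variable $w=\sqrt{c_An}\,\theta$. The prior becomes the probability measure
$$\Pi_0(dw)\propto(\rho d+|w|^2)^{-\alpha}dw,\qquad\alpha=\frac{d+\nu}2,\qquad\rho=\frac{c_An}{\Lambda}\cdot\frac{d+\nu}{d}.$$
By the choice of $c$, we may assume that $\rho$ is below any given absolute constant. In particular $\rho\le1/16$. The hypotheses also give $\ln(1/\rho)=o(d)$, $\ln n=o(d)$ and $d\ln n=o(n)$.

Define $\Sigma=\mathrm{diag}(\lambda_j)$ and $w^*=\sqrt{c_An}\,\theta^*$ by splitting the coordinates into $M+2$ blocks:

- a block $I$ of size $\lceil d/8\rceil$, with $\lambda_j=1$ and $w_j^*=0$;
- $M$ single *signal coordinates*, with $\lambda_j=e^{-M-1},\dots,e^{-2M}$ and $w_j^*=\sqrt{d/(2\lambda_j)}$;
- one block containing the rest, with $\lambda_j=e^{-2M}$ and $w^*_j=0$.

Thus $\kappa=e^{2M}$ and $|\theta^*|^2=O(d/n)\to0$.

The idea is as follows. The data confine $w_I$, and this penalizes large values of $|w|$ under a rotation-invariant prior. The signal rewards much larger values of $|w|$. It is spread over $M$ scales, so that the total reward is large but no single scale creates a second critical point.

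Let $\eta_i(w)=X_i\cdot w/\sqrt{c_An}$ and $A_1(z)=A(z)-A(0)-A'(0)z\ge0$. The negative log-likelihood, normalized to vanish at $0$, is
$$V(w)=-\beta\cdot w+V_1(w),\qquad V_1(w)=\phi^{-1}\sum_iA_1(\eta_i(w)),$$
where
$$\beta=n^{-1/2}\sum_i\xi_iX_i,\qquad\xi_i=\frac{Y_i-A'(0)}{\sqrt{\phi A''(0)}}.$$
The negative log-posterior is $U(w)=V(w)+\alpha\ln(\rho d+|w|^2)$. We compare $V$ with
$$V_0(w)=-\beta\cdot w+\tfrac12w^\top\Sigma w,$$
and we write $y_j=\beta_j/\sqrt{\lambda_j}$.

### 3.2 Quadratic approximation

Standard Gaussian estimates [15, Chapters 2 and 6] give $|X^\top X/n-\Sigma|\to0$ and $\max_i|X_i|^2\le2d$. They also show that a given submatrix of $k$ rows has norm exceeding $\sqrt d+\sqrt k+t$ with probability at most $e^{-t^2/2}$. A union bound over at most $(en/k)^k$ submatrices gives, for each fixed $C_0$,
$$\text{every submatrix of $X$ with at most $C_0d$ rows has squared norm }o(n). \tag{3.1}$$

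**Lemma 3.1.** *With high probability:*

*(a) $y_j^2=d/2+o(d)$ for each signal coordinate, and $|y_J|^2=|J|+o(d)$ for each of the other two blocks $J$;*

*(b) $\max_i|\eta_i(\beta_J)|\to0$ for every block $J$.*

*In particular $|\beta_I|^2=d/8+o(d)$, $|\beta_{I^c}|^2\le e^{-M}d$ and $|\beta|^2\le d/4$.*

*Proof.* The variable $X_i\cdot\theta^*$ has variance $O(d/n)$, so $\max_i|X_i\cdot\theta^*|\to0$. Given $X$, the $\xi_i$ are then independent, with second moment $1+o(1)$ and uniformly exponential tails. Hence $|\xi|^2/n\to1$ and $\max_i|\xi_i|=O(\ln n)$.

The responses are independent of the non-signal columns of $X$. Given $\xi$, the corresponding $y_j$ are therefore i.i.d. $N(0,|\xi|^2/n)$. For a signal coordinate, Gaussian integration by parts gives
$$\mathbb Ey_j=\sqrt{\lambda_j}\,w_j^*\,\frac{\mathbb EA''(X_1\cdot\theta^*)}{A''(0)}=(1+o(1))\sqrt{d/2},$$
and $\operatorname{Var}y_j=O(1)$. This proves (a) and the last sentence.

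Let $\beta^{(i)}=\beta-n^{-1/2}\xi_iX_i$. This vector is independent of $X_i$ and has norm $O(\sqrt d)$. A Gaussian union bound gives, for all $i$,
$$\frac{|X_i\cdot\beta_J|}{\sqrt n}\le\frac{|\xi_i||X_i|^2}{n}+\frac{2\sqrt{\ln n}\,|\beta^{(i)}|}{\sqrt n}=O\Big(\frac{d\ln n}{n}+\sqrt{\frac{d\ln n}n}\Big).$$
This proves (b). ∎

**Lemma 3.2.** *Fix $K_0$ and a sequence $\epsilon_d\to0$. With high probability, uniformly over $|w|^2\le K_0d$:*

*(a) $V(w)\ge V_0(w)-o(d)$;*

*(b) $V(w)\le V_0(w)+o(d)$ if $\max_i|\eta_i(w)|\le\epsilon_d$;*

*(c) for linear and logistic regression, $|\nabla V(w)-\nabla V_0(w)|=o(\sqrt d)$.*

*Proof.* We have
$$c_A\sum_i\eta_i^2=|Xw|^2/n=w^\top\Sigma w+o(d).$$
Fix $\epsilon\in(0,1)$. Only $O(d/\epsilon^2)$ indices have $|\eta_i|>\epsilon$. By (3.1), these contribute $o(d)$ to $\sum_i\eta_i^2$. For the other indices, $\phi^{-1}A_1(\eta_i)=(1+O(\epsilon))c_A\eta_i^2/2$. Since $A_1\ge0$ and $\epsilon$ is arbitrary, (a) and (b) follow.

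In linear and logistic regression, $|A_1'(z)-A''(0)z|\le C\min(z^2,|z|)$. The same splitting shows that the vector $(A_1'(\eta_i)-A''(0)\eta_i)_i$ has norm $o(\sqrt d)$. Together with $|X|=O(\sqrt n)$, this gives (c). ∎

For $g\in(0,\infty]$, let $w_g=(\Sigma+g^{-1}I_d)^{-1}\beta$. This is the minimizer of $V_0+|\cdot|^2/(2g)$.

**Corollary 3.3.** *Uniformly in $g\in(0,\infty]$, the function $V+|\cdot|^2/(2g)$ attains its minimum, and every minimizer is within $o(\sqrt d)$ of $w_g$. Moreover*
$$\inf V\ge-(M/4+1)d. \tag{3.2}$$

*Proof.* The vector $w_g$ is a combination of the $\beta_J$ with coefficients at most $e^{2M}$. By Lemma 3.1(b), Lemma 3.2(b) applies to it.

Fix $\epsilon>0$. By Lemma 3.2(a), on the sphere $|w-w_g|=\epsilon\sqrt d$ the function exceeds its value at $w_g$ by at least $e^{-2M}\epsilon^2d/2-o(d)>0$. By convexity, its minimizers exist and lie inside the sphere.

For $g=\infty$, Lemma 3.2(a) now gives
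$$\inf V\ge\inf V_0-o(d)=-|y|^2/2-o(d),$$
and $|y|^2=(1+M/2)d+o(d)$. ∎

### 3.3 Maximum a posteriori

*Proof of Theorem 2.2(i).* By (3.2), $U$ tends to infinity at infinity, so it has a critical point. Let $w$ be any critical point and put $g=(\rho d+|w|^2)/(2\alpha)$. Then $\nabla V(w)+w/g=0$, so $w$ minimizes $V+|\cdot|^2/(2g)$. Also
$$d+\nu=\rho d/g+|w|^2/g. \tag{3.3}$$

Suppose $g\ge1$. Let $f(t)=e^t/(1+e^t)^2$. This function is unimodal, with maximum $1/4$ and integral $1$, so its sum over any translate of $\mathbb Z$ is at most $5/4$. By Lemma 3.1,
$$\frac{|w_g|^2}{g}=\sum_jy_j^2\,f(\ln(g\lambda_j))\le\frac d4+\frac54\cdot\frac d2+o(d)=\frac{7d}8+o(d).$$
By Corollary 3.3 the same bound holds for $|w|^2/g$. This contradicts (3.3), since $\rho\le1/16$.

Hence $g<1$. Since $V_1$ is convex and minimal at $0$,
$$|w|^2/g=-w\cdot\nabla V(w)\le\beta\cdot w.$$
So $|w|\le g\sqrt d/2$, and (3.3) gives $g\le4\rho/3$. Every critical point therefore satisfies
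$$|w|\le\rho\sqrt d. \tag{3.4}$$
The Hessian of $\alpha\ln(\rho d+|w|^2)$ has eigenvalues
$$\frac{2\alpha}{\rho d+|w|^2}\quad\text{and}\quad\frac{2\alpha(\rho d-|w|^2)}{(\rho d+|w|^2)^2}. \tag{3.5}$$
Thus $U$ is strictly convex on $\{|w|^2<\rho d\}$, and the critical point is unique. Call it $\hat w$. By (3.4), $|\theta_{\rm map}|\to0$.

For linear and logistic regression, $0\preceq D^2V\preceq X^\top X/n\preceq2I_d$. The ball centred at $\hat w$ with radius $|\hat w|$ lies in $\{|w|^2\le\rho d/4\}$. By (3.5), the Hessian of $U$ there, expressed in the variable $\theta$, has spectrum in $[0.48\Lambda,2\Lambda]$. The claim about gradient descent follows. ∎

## 4 Gibbs sampler

Define
$$\mathcal B_1=\{|w|^2\le e^{M/4}d\},\qquad\mathcal B_2=\{|w|^2\le e^Md\},\qquad\mathfrak m=e^{-V}\Pi_0.$$
The posterior is $\mathfrak m/\mathfrak m(\mathbb R^d)$. The radius $r$ in Theorem 2.2 is that of $\mathcal B_1$ in the variable $\theta$.

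**Lemma 4.1.** *Let $d$ be large.*

*(a) For $g\in\{\rho,e^{2M}\}$, we have $\Pi_0\ge e^{-d}N(0,gI_d)$ as measures.*

*(b) Let $\omega$ be uniform on the unit sphere, let $E$ be a subspace of dimension $k$, and let $t\ge1$. Then*
$$\mathbb Ee^{-td|P_E\omega|^2}\le2t^{-k/2},\qquad\mathbb P(|P_E\omega|^2\le1/t)\le2e^dt^{-k/2}.$$

*Proof.* The measure $\Pi_0$ is the mixture of $N(0,\tau^{-1}I_d)$ over a Gamma variable $\tau$ with shape $\nu/2$ and rate $\rho d/2$. The event $g\tau\in[1-1/d,1]$ has probability at least a constant times
$$d^{-1}(\rho d/g)^{\nu/2}e^{-\rho d/(2g)}\ge e^{-d/2-o(d)}.$$
On this event $N(0,\tau^{-1}I_d)\ge\frac12N(0,gI_d)$. This proves (a).

Write a standard Gaussian vector as $G=|G|\omega$, with $|G|$ independent of $\omega$. Since $\mathbb P(|G|^2\le2d)\ge1/2$,
$$(1+t)^{-k/2}=\mathbb Ee^{-t|P_EG|^2/2}\ge\tfrac12\,\mathbb Ee^{-td|P_E\omega|^2}.$$
Markov's inequality gives the second bound in (b). ∎

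**Lemma 4.2.** *With high probability,*
$$\mathfrak m(\mathbb R^d)\ge e^{(M/8-2)d},\qquad\mathfrak m(\mathcal B_2)\le e^{2d}, \tag{4.1}$$
*and every subspace $E$ of dimension at most $d/4$ satisfies*
$$\mathfrak m\big((\mathcal B_1+E)\setminus\mathcal B_1\big)\le e^{(3-M/64)d}. \tag{4.2}$$

*Proof.* Let $g=e^{2M}$. A Gaussian integral gives
$$\ln\int e^{-V_0}\,dN(0,gI_d)=\frac12\sum_j\Big[y_j^2\frac{g\lambda_j}{1+g\lambda_j}-\ln(1+g\lambda_j)\Big].$$
The signal coordinates contribute at least $(M-2)d/2$ to the sum of the first terms, because $\sum_{l\ge0}(1+e^l)^{-1}<2$. The sum of the logarithms is at most $(M/4+\ln2)d+o(d)$. So the display is at least $(M/8-0.9)d$.

After normalization, $e^{-V_0}N(0,gI_d)$ is Gaussian with mean $w_g$ and covariance at most $gI_d$. Under it, each $\eta_i$ has variance $O(d/n)$. So with probability $1-o(1)$ it satisfies $|w|^2=O(d)$ and $\max_i|\eta_i(w)|=o(1)$. Lemmas 3.2(b) and 4.1(a) give the first bound in (4.1).

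On $\mathcal B_2$, Lemmas 3.1 and 3.2(a) give
$$V(w)\ge\tfrac12|w_I|^2-|\beta_I||w_I|-|\beta_{I^c}||w|-o(d)\ge\tfrac14|w_I|^2-2d. \tag{4.3}$$
This proves the second bound in (4.1).

Under $\Pi_0$, the direction $\omega=w/|w|$ is uniform and independent of $|w|$. By (4.3) and Lemma 4.1(b) with $t=e^{M/4}/4$,
$$\mathfrak m(\mathcal B_2\setminus\mathcal B_1)\le2e^{2d}(e^{M/4}/4)^{-d/16}.$$
If $w\in(\mathcal B_1+E)\setminus\mathcal B_2$, then $|P_{E^\perp}\omega|^2\le e^{-3M/4}$, and $\dim E^\perp\ge3d/4$. By (3.2) and Lemma 4.1(b),
$$\mathfrak m\big((\mathcal B_1+E)\setminus\mathcal B_2\big)\le e^{(M/4+1)d}\cdot2e^de^{-9Md/32}=2e^{(2-M/32)d}.$$
Adding the last two bounds gives (4.2). ∎

The feasible start has an exponentially large density with respect to $\mathfrak m$. The next lemma shows that the exponent does not depend on $M$, so the bottleneck (4.2) can be made narrow enough to absorb it.

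**Lemma 4.3.** *Let $w_0$ be the start in Theorem 2.2(iii). There is a set $\mathcal A\subset\{|w|^2\le4\rho d\}$, containing $w_0$ with probability $1-o(1)$, on which the law of $w_0$ is at most $e^{C_Kd}\mathfrak m$. The constant $C_K$ depends only on $K$.*

*Proof.* We have $w_0\sim N(\hat w,sI_d)$ with $\rho/(2K)\le s\le\rho$. Let
$$\mathcal A=\{w:|w-\hat w|^2\le2\rho d,\ \max_i|\eta_i(w-\hat w)|\le1\}.$$
Its probability tends to one because $d\ln n=o(n)$. By (3.4), $|w|^2\le4\rho d$ on $\mathcal A$. By Lemma 4.1(a) with $g=\rho$, the law of $w_0$ is at most $e^{3d}(2K)^{d/2}\Pi_0$ there.

It remains to show $V\le Cd$ on $\mathcal A$. Since $U(\hat w)\le U(0)$, we have $V(\hat w)\le0$, so $V_1(\hat w)\le\beta\cdot\hat w\le d$.

In all three models, $A_1(z+\delta)\le C(A_1(z)+\delta^2)$ for $|\delta|\le1$. Indeed, $A_1(z)\asymp z^2$ on $[-3,3]$, and $A_1(z+\delta)/A_1(z)$ is bounded for $|z|\ge2$. Hence, on $\mathcal A$,
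$$V(w)\le|\beta||w|+CV_1(\hat w)+C|X(w-\hat w)|^2/n\le Cd.\qquad∎$$

*Proof of Theorem 2.2(ii) and (iii).* By (4.1), the posterior mass of $\mathcal B_2$ is at most $e^{(4-M/8)d}$. For large $M$ this gives (ii).

For (iii), condition on $(P_k,E_k)_k$. Each $P_k$ preserves $\mathfrak m$. So the law of $w_k$, restricted to the event $\{w_0\in\mathcal A\}$, is at most $e^{C_Kd}\mathfrak m$ for every $k$. If the chain first leaves $\mathcal B_1$ at step $k$, then $w_k\in(\mathcal B_1+E_k)\setminus\mathcal B_1$. By (4.2), the probability of leaving within $e^d$ steps is at most
$$o(1)+e^{(C_K+4-M/64)d}.$$
This tends to zero once $M>64(C_K+4)$. ∎

## 5 Hamiltonian Monte Carlo

Unadjusted HMC does not preserve $\Pi$, so we use a Lyapunov function instead. This section concerns linear and logistic regression. In the variable $w$ the algorithm has the same form, with times multiplied by $\sqrt{c_An}$. The rescaled integration time, still denoted $T$, satisfies $T^2\le\rho$.

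Let $\Gamma$ be the diagonal matrix equal to $1/2$ on $I$ and to $1$ elsewhere. Put
$$\Phi(w)=w^\top\Gamma w,\qquad\mathcal R=\{600d\le\Phi\le1200d\}.$$

**Lemma 5.1.** *On $\mathcal R$, we have $\Gamma w\cdot\nabla U(w)\ge\operatorname{tr}\Gamma+d/30$.*

*Proof.* For large $M$, $|\beta_{I^c}||w_{I^c}|\le d/200$ on $\mathcal R$. By Lemma 3.2(c),
$$\Gamma w\cdot\nabla U(w)\ge\tfrac12\big(|w_I|^2-|\beta_I||w_I|\big)+\frac{d\,\Phi(w)}{\rho d+|w|^2}-\frac d{200}-o(d).$$
If $|w_I|^2\ge4d$, the first term is at least $3d/2$. Otherwise the first term is at least $-|\beta_I|^2/8=-d/64-o(d)$, and the second is at least $d\Phi/(\Phi+3d)\ge199d/200$.

In both cases the right-hand side is at least $0.974d$, while $\operatorname{tr}\Gamma\le15d/16$. ∎

*Proof of Theorem 2.2(iv).* Call a momentum $p$ *typical* if $p^\top\Gamma p\le\operatorname{tr}\Gamma+d/100$. This implies $|p|^2\le2d$. A standard Gaussian momentum is typical except with probability $e^{-c_1d}$, for an absolute constant $c_1>0$.

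Consider one iteration $w\mapsto w'$ with $\Phi(w)\le1200d$ and typical $p$. On $\{|w|\le100\sqrt d\}$ we have $|\nabla U|\le C\sqrt{d/\rho}$. Since $T\le\sqrt\rho$ and $\rho$ is small, induction over the integrator steps shows that all momenta have norm at most $C\sqrt d$. It also shows that all positions and gradient evaluation points are within $CT\sqrt d$ of $w$. In particular,
$$|\Phi(w')-\Phi(w)|\le d. \tag{5.1}$$

Suppose also $w\in\mathcal R$. By (3.5), $|D^2U|\le4$ on the ball of radius $CT\sqrt d$ about $w$. So each force $F_i$ is within $CT\sqrt d$ of $-\nabla U(w)$. The recursion in Appendix A gives
$$w'=w+Tp+h^2\sum_{i=0}^{T/h-1}\big(T/h-i-\tfrac12\big)F_i,$$
and the weights on the $F_i$ are positive with sum $T^2/2$. Hence
$$\Phi(w')-\Phi(w)\le2T\,\Gamma w\cdot p+T^2\big(p^\top\Gamma p-\Gamma w\cdot\nabla U(w)\big)+CT^3d.$$
By Lemma 5.1, for small $\rho$ this is at most
$$\zeta(w,p):=2T\,\Gamma w\cdot p-T^2d/50.$$

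Let $\lambda=1/120000$. For $w\in\mathcal R$ and $p\sim N(0,I_d)$, we have $|\Gamma w|^2\le1200d$, so
$$\mathbb Ee^{\lambda\zeta(w,p)}\le\exp\big(T^2d\,(2400\lambda^2-\lambda/50)\big)=1.$$
Let $p^{(l)}$ be the momentum drawn at $w_l$. For each fixed $k_0$, the process
$$\exp\Big(\lambda\sum_{k_0\le l<k}\zeta(w_l,p^{(l)})\mathbf 1_{\mathcal R}(w_l)\Big),\qquad k\ge k_0,$$
is therefore a nonnegative supermartingale.

With probability $1-o(1)$ the start has $\Phi(w_0)\le d$. Suppose all momenta are typical and $\Phi$ first exceeds $1200d$ at time $k$. By (5.1), there is $k_0<k$ with $\Phi(w_{k_0})\le601d$ and $w_l\in\mathcal R$ for $k_0\le l<k$. The corresponding sum is then at least $599d$.

By the maximal inequality and a union bound over $k_0$, the probability that $\Phi$ exceeds $1200d$ within $N$ iterations is at most
$$o(1)+Ne^{-c_1d}+Ne^{-599\lambda d}.$$
Since $\{\Phi\le1200d\}\subset\mathcal B_1$ for large $M$, the claim follows. ∎

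## 6 Poisson regression

We now assume the setting of Theorem 2.3, and constants may depend on $a,b,\epsilon,B$. Define
$$\ell(t)=1+a+b-(\sqrt a-\sqrt t)_+^2.$$
Then $\psi=\ell(1+b)-\ell(b)$ and $\ell(b)>1+b$. Fix a small $\epsilon'\in(0,\min(\epsilon,b)/4)$ and set
$$m=d^{\ell(b)-\epsilon'},\qquad L_\pm=d^{\ell(1+b)\pm\epsilon'}.$$

The curvature along a coordinate axis is governed by the sum of all the Poisson means. The smallest curvature is governed by the sum without roughly the $d$ largest means, because a direction can be orthogonal to that many covariates. We show that these two quantities are $L_\pm$ and $m$, and that their ratio determines the mixing time.

### 6.1 Curvature and localization

Write $\mu_i=e^{X_i\cdot\theta^*}$, $\eta_i=X_i\cdot\theta$ and $\delta_i=X_i\cdot(\theta-\theta^*)$. Normalize the negative log-posterior as
$$U(\theta)=\sum_i\big(Y_i\ln Y_i-Y_i\eta_i-Y_i+e^{\eta_i}\big)\ge0,$$
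and let
$$\mathcal H(\theta)=\sum_i(e^{\eta_i/2}-\sqrt{\mu_i})^2,$$
$$\Delta(\theta)=U(\theta^*)-U(\theta)+(\theta-\theta^*)\cdot\nabla U(\theta)=\sum_i\mu_i(\delta_ie^{\delta_i}-e^{\delta_i}+1).$$
We use the elementary inequalities
$$x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2,\qquad\delta e^\delta-e^\delta+1\le C(1+\delta_+)(e^{\delta/2}-1)^2.$$
They give
$$\mathcal H\le\Delta\le C\big(1+\max_i(\delta_i)_+\big)\mathcal H,\qquad\mathcal H\le2U+2U(\theta^*). \tag{6.1}$$
Also, for every index set $J$,
$$\sum_{i\in J}e^{\eta_i}\le2\sum_{i\in J}\mu_i+2\mathcal H(\theta). \tag{6.2}$$
With high probability, $|X_i|^2\le2d$, $X_{ij}^2\le C\ln d$ and $|\ln\mu_i|\le C\ln d$ for all $i,j$.

**Lemma 6.1.** *With high probability:*

*(a) there is an index set $J$ with $|J|\le d/2$ and $\sum_{i\notin J}\mu_i\le d^{\ell(b)+\epsilon'}$;*

*(b) on $\{\Delta\le2n\ln^3d\}$ we have $D^2U\succeq mI_d$ and $L_-\le\partial_{jj}U\le L_+$ for all $j$;*

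*(c) $U(\theta^*)\le n\ln d$, and the convex set $\mathcal K=\{U\le\inf U+n\}$ lies in $\{\Delta\le n\ln^3d\}$.*

*Proof.* Let $z_i=X_i\cdot\theta^*/|\theta^*|$ and $J_t=\{i:z_i\ge\sqrt{2t\ln d}\}$. For fixed $0<t<1+b$ we have $|J_t|=d^{1+b-t+o(1)}$, and for $t>1+b$ the set is empty. Exponential tilting gives
$$\mathbb E\sum_{i\notin J_t}\mu_i=nd^a\,\mathbb P\big(z_1<(\sqrt t-\sqrt a)\sqrt{2\ln d}\big)\le2d^{\ell(t)}.$$
Let $\iota>0$ be small compared with $\epsilon'$. Markov's inequality with $t=b+\iota$ proves (a). With $t=1+b+\iota$, it gives the upper bound in (b), using (6.2) and $\partial_{jj}U=\sum_ie^{\eta_i}X_{ij}^2$.

For the lower bounds we use the small-ball method [10]. Let $0<t\le a$ and $t<1+b$. On $J_t$ we have $\mu_i\ge d^{2\sqrt{at}}$, and
$$|J_t|\,d^{2\sqrt{at}}=d^{\ell(t)+o(1)},\qquad\ell(t)>1+b.$$
If $\mathcal H(\theta)\le2n\ln^3d$, it follows that only $o(|J_t|)$ indices in $J_t$ have $e^{\eta_i}<\mu_i/4$.

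Given the set $J_t$, its rows are i.i.d. For any unit vector $v$, each of them satisfies $\mathbb P(|X_i\cdot v|\le1/8)\le1/4$ when $d$ is large. To see this, write $X_i\cdot v=v_1z_i+v_2G$, where $v_1^2+v_2^2=1$ and $G$ is an independent standard Gaussian. If $|v_2|\ge1/2$, use the bound on the Gaussian density. Otherwise use $|v_1z_i|\ge\sqrt{t\ln d}$.

Call $v$ *good* if at least half of the rows in $J_t$ have $|X_i\cdot v|>1/8$. For a good $v$,
$$v^\top D^2U(\theta)v\ge\frac{|J_t|}4\cdot\frac{d^{2\sqrt{at}}}{4}\cdot\frac1{64}=d^{\ell(t)+o(1)}.$$
Take first $t=\min(a,b-\iota)$, so that $|J_t|/d\to\infty$. Slabs have VC dimension $O(d)$, so by the uniform law of large numbers every unit vector is good. This gives $D^2U\succeq mI_d$.

Take next $t=\min(a,1+b-\iota)$, so that $|J_t|\ge d^{\iota/2}$. By Hoeffding's inequality, all $d$ coordinate vectors are good. This gives $\partial_{jj}U\ge L_-$.

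For (c), $U(\theta^*)\le\sum_i(Y_i-\mu_i)^2/\mu_i$, and this sum has expectation $n$. So $U(\theta^*)\le n\ln d$ with high probability. By (6.1), $\mathcal H\le6n\ln d$ on $\mathcal K$. Then (6.2) gives $e^{\eta_i}\le d^C$, so $\delta_i\le C\ln d$. Applying (6.1) again gives $\Delta\le Cn\ln^2d$. ∎

In particular, $U$ is strongly convex on $\mathcal K$. So $\mathcal K$ is compact, the mode exists and is unique, and the posterior is proper. Let $\Pi_{\mathcal K}$ be $\Pi$ conditioned on $\mathcal K$.

We also use a standard tail bound. If $f$ is convex with $\min f=f(0)=0$, then $f(x/2)\le f(x)/2$, so $\int e^{-f/2}\le2^d\int e^{-f}$. Under the probability measure proportional to $e^{-f}$, therefore,
$$\mathbb P(f\geq t)\le2^de^{-t/2}. \tag{6.3}$$

**Lemma 6.2.** *There is a law $\nu_0'$ at total variation distance $o(1)$ from the start (2.2), supported in $\mathcal K\cap\{|\theta-\theta_{\rm map}|^2\le2d/L_-\}$, with $\nu_0'\le d^{Cd}\Pi_{\mathcal K}$.*

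*Let $\bar U$ be any finite convex function equal to $U$ on $\mathcal K$, and let $\bar\Pi\propto e^{-\bar U}$. Then $\bar\Pi(\mathcal K)\to1$. For $N$ polynomial in $d$, the Gibbs samplers for $\bar\Pi$ and $\Pi_{\mathcal K}$ started from $\nu_0'$ can be coupled to agree for $N$ steps with probability $1-o(1)$.*

*Proof.* Let $\nu_0'$ be the start conditioned on
$$|\theta-\theta_{\rm map}|^2\le2ds,\qquad\max_i|X_i\cdot(\theta-\theta_{\rm map})|\le1.$$
This event has probability $1-o(1)$, because $s\le1/L_-\le d^{-1-b/2}$. It is convex and $D^2U\preceq eH$ on it, so $U-\inf U\le3d$ there. Moreover
$$\int_{\mathcal K}e^{-(U-\inf U)}\le(2\pi/m)^{d/2}\le1.$$
So $\Pi_{\mathcal K}$ has density at least $e^{-3d}$ on the event. The density of $\nu_0'$ is at most $d^{Bd}$, which proves the first claim.

By convexity, $\bar U>\inf U+n$ outside $\mathcal K$. So (6.3) gives $\bar\Pi(\mathcal K^c)\le2^de^{-n/2}$. The bound $\nu_0'\le2d^{Cd}\bar\Pi$ is preserved by the sampler for $\bar\Pi$. That sampler therefore leaves $\mathcal K$ within $N$ steps with probability at most $2Nd^{Cd}2^de^{-n/2}=o(1)$.

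Couple the two samplers by using the same coordinates. If the draw for $\bar\Pi$ lands in $\mathcal K$, use it for both. Otherwise let the sampler for $\Pi_{\mathcal K}$ draw afresh. The two agree until the first exit. ∎

### 6.2 Lower bound

**Lemma 6.3.** *With high probability, for every $R>0$,*
$$\Pi(|\theta-\theta_{\rm map}|\le R)\le CR\,d^{(\ell(b)+\epsilon'-1)/2}.$$

*Proof.* Let $E$ be the orthogonal complement of the rows indexed by the set $J$ of Lemma 6.1(a). Then $\dim E\ge d/2$.

By (6.1) and (6.2), $|\nabla U|$ and $|D^2U|$ are bounded by a data-dependent multiple of $1+U$. Integration by parts under $\Pi$ is thus justified. With convexity it gives
$$\mathbb E_\Pi(U-\inf U)\le\mathbb E_\Pi[(\theta-\theta_{\rm map})\cdot\nabla U]=d.$$
Hence $\mathbb E_\Pi\mathcal H\le Cn\ln d$, and by (6.2),
$$\mathbb E_\Pi|P_E\nabla U|^2=\mathbb E_\Pi\operatorname{tr}(P_ED^2U)\le2d\,\mathbb E_\Pi\sum_{i\notin J}e^{\eta_i}\le Cd^{1+\ell(b)+\epsilon'}.$$
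Since $\mathbb E_\Pi[(\theta-\theta_{\rm map})\cdot P_E\nabla U]=\dim E$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\Pi|\theta-\theta_{\rm map}|^2\ge C^{-1}d^{1-\ell(b)-\epsilon'}.$$
The Carbery–Wright inequality [5, Theorem 8] states that a polynomial $p$ of degree at most two satisfies $\mathbb P(|p|\le t\,\mathbb E|p|)\le C\sqrt t$ under any log-concave law, with $C$ absolute. Apply it to $p=|\theta-\theta_{\rm map}|^2$. ∎

*Proof of Theorem 2.3(i).* The distance to $\Pi$ is non-increasing in $N$. So we may assume $\epsilon<\psi$ and $N=\lfloor d^{1+\psi-\epsilon}\rfloor$. By Lemma 6.2 with $\bar U=U$, it suffices to study the sampler for $\Pi_{\mathcal K}$ started from $\nu_0'$.

With probability $1-o(1)$, no coordinate is selected more than $2N/d$ times. Fix such a sequence $j_1,\dots,j_N$, and suppose first that $\theta_0\sim\Pi_{\mathcal K}$.

Let $c_k$ be the mean of the conditional law on the line used at step $k$. This line is determined by either $\theta_{k-1}$ or $\theta_k$. Write
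$$\theta_N-\theta_0=\sum_{k=1}^N(\theta_k-c_k)-\sum_{k=1}^N(\theta_{k-1}-c_k)=:S^+-S^-.$$
The terms of $S^+$ are martingale differences. Each coordinate update is reversible, so the terms of $S^-$ are martingale differences for the reversed chain.

Every conditional law is $L_-$-strongly log-concave on an interval, hence sub-Gaussian with variance proxy $1/L_-$. For a unit vector $v$, each of $v\cdot S^\pm$ is therefore sub-Gaussian with variance proxy
$$\sum_k\frac{v_{j_k}^2}{L_-}\le\frac{2N}{dL_-}.$$
Put $R^2=N\ln^2d/L_-$. A union bound over a $1/2$-net of the sphere gives
$$\mathbb P(|\theta_N-\theta_0|\ge R)\le2\cdot5^d\exp(-d\ln^2d/64).$$

Starting from $\nu_0'$ multiplies this bound by at most $d^{Cd}$, so the probability still tends to zero. Also $|\theta_0-\theta_{\rm map}|\le R$ under $\nu_0'$. Hence $|\theta_N-\theta_{\rm map}|\le2R$ with probability $1-o(1)$.

Finally, $R^2\le d^{1-\ell(b)-\epsilon+\epsilon'}\ln^2d$. By Lemma 6.3, this ball has posterior mass at most $Cd^{\epsilon'-\epsilon/2}\ln d\to0$. ∎

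### 6.3 Upper bound

We use the following result of Ascolani, Lavenant and Zanella [1, Theorem 3.2]. Let $f\in C^1(\mathbb R^d)$ be $m'$-strongly convex, and suppose each $\partial_jf$ is $L$-Lipschitz in the $j$th variable. Let $\bar P$ be the random-scan Gibbs kernel for $\bar\Pi\propto e^{-f}$. Then every law $\nu'$ satisfies
$$\mathrm{KL}(\nu'\bar P\,|\,\bar\Pi)\le\Big(1-\frac{m'}{Ld}\Big)\mathrm{KL}(\nu'\,|\,\bar\Pi). \tag{6.4}$$

Our curvature bounds hold only on a star-shaped set. The next lemma extends them to $\mathbb R^d$ by using the perspective of a convex function.

**Lemma 6.4.** *Let $f$ be smooth and convex, and put $\Delta_f(x)=f(0)-f(x)+x\cdot\nabla f(x)$. Suppose that $D^2f\succeq mI_d$ and $\partial_{jj}f\le L$ for all $j$ on $\{\Delta_f\le2c_0\}$, where $c_0>0$. Then $f$ agrees on $\{\Delta_f\le c_0\}$ with an $(m/2)$-strongly convex $\bar f\in C^1(\mathbb R^d)$ such that each $\partial_j\bar f$ is $L$-Lipschitz in the $j$th variable.*

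*Proof.* Since $\nabla\Delta_f(x)=D^2f(x)x$, the function $\Delta_f$ is non-decreasing along rays from $0$. Also $\Delta_f\ge m|x|^2/2$ on $\{\Delta_f\le2c_0\}$, so this set is bounded.

Let $W=f-m|\cdot|^2/4$. On the same set,
$$D^2W\succeq(m/2)I_d,\qquad\Delta_f/2\le\Delta_W\le\Delta_f.$$
Each ray therefore has a first point $x$ with $\Delta_W(x)=c_0$, and this point lies in the set. By the implicit function theorem it depends smoothly on the ray.

Let $\bar W=W$ up to that point. Beyond it, put
$$\bar W(tx)=tW(x)+(t-1)(c_0-W(0)),\qquad t\ge1.$$
Write $G=D^2W(x)$. Differentiating, and using the constraint $\Delta_W(x)=c_0$, gives
$$\nabla\bar W(tx)=\nabla W(x),\qquad D^2\bar W(tx)=\frac1t\Big(G-\frac{Gxx^\top G}{x^\top Gx}\Big).$$
The last matrix lies between $0$ and $G$. So $\bar W$ has a locally Lipschitz gradient, and almost everywhere its Hessian is positive semidefinite with diagonal entries at most $L-m/2$. Take $\bar f=\bar W+m|\cdot|^2/4$. ∎

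*Proof of Theorem 2.3(ii).* By monotonicity we may take $N=\lceil d^{1+\psi+\epsilon}\rceil$. Apply Lemma 6.4 to $f=U(\theta^*+\cdot)$ with $c_0=n\ln^3d$ and $L=L_+$. By Lemma 6.1, this gives a function $\bar U$ equal to $U$ on $\mathcal K$. By (6.4) and Lemma 6.2,
$$\mathrm{KL}(\nu_0'\bar P^N\,|\,\bar\Pi)\le Cd\ln d\,\exp\Big(-\frac{Nm}{2L_+d}\Big)\le Cd\ln d\,\exp(-d^{\epsilon-2\epsilon'}/2)\to0.$$
Pinsker's inequality turns this into a total variation bound. Lemma 6.2, applied to both $\bar U$ and $U$, transfers it to the sampler for $\Pi$. ∎

### 6.4 Laplace approximation

The argument follows the log-Sobolev approach used in [9].

*Proof of Theorem 2.3(iii).* Here $\ell(b)=1+2\sqrt{ab}>2$. Taking $\epsilon'$ small, we have $m/d^2\to\infty$. Write $x=\theta-\theta_{\rm map}$ and $\hat\mu_i=e^{X_i\cdot\theta_{\rm map}}$, so that $H=\sum_i\hat\mu_iX_iX_i^\top\succeq mI_d$. Let $\gamma=N(\theta_{\rm map},H^{-1})$.

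On the ball $\mathcal B=\{|x|^2\le1/(9d)\}$ we have $|X_i\cdot x|\le1/2$, so $D^2U\succeq H/2$. By convexity, $U-\inf U\ge m/(36d)$ outside $\mathcal B$, and (6.3) gives $\Pi(\mathcal B)\to1$. Also $\gamma(\mathcal B)\to1$, since $\mathbb E_\gamma|x|^2\le d/m$.

The Bakry–Émery log-Sobolev inequality for the conditioned measure $\Pi_{\mathcal B}$ gives
$$\mathrm{KL}(\gamma_{\mathcal B}\,|\,\Pi_{\mathcal B})\le\mathbb E_{\gamma_{\mathcal B}}|H^{-1/2}(\nabla U-Hx)|^2.$$
The matrix with rows $\sqrt{\hat\mu_i}\,H^{-1/2}X_i$ has orthonormal columns. So, on $\mathcal B$, the integrand is at most
$$\sum_i\hat\mu_i(e^{X_i\cdot x}-1-X_i\cdot x)^2\le\sum_i\hat\mu_i(X_i\cdot x)^4.$$
Put $h_i=X_i^\top H^{-1}X_i$. Then $h_i\le2d/m$ and $\sum_i\hat\mu_ih_i=d$. The last sum has $\gamma$-expectation $3\sum_i\hat\mu_ih_i^2\le6d^2/m\to0$. Pinsker's inequality completes the proof. ∎

## Appendix A. Algorithms

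Both algorithms target a density proportional to $e^{-U}$, and they are the ones analysed in [7].

**Random-scan Gibbs sampler.** One iteration selects $j$ uniformly from $\{1,\dots,d\}$ and redraws the $j$th coordinate from its conditional law given the others.

**Unadjusted HMC with randomized midpoints** [4]. Fix a step size $h$ and an integration time $T$ that is a positive integer multiple of $h$. One iteration from $\theta$ sets $x_0=\theta$ and draws $p_0\sim N(0,I_d)$. For $0\le i<T/h$, with independent $u_i$ uniform on $[0,h]$, it computes
$$F_i=-\nabla U(x_i+u_ip_i),\qquad x_{i+1}=x_i+hp_i+\tfrac{h^2}2F_i,\qquad p_{i+1}=p_i+hF_i.$$
The new state is $x_{T/h}$.
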